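\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\hm}{\widehat\mu}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\sinc}{sinc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Prox-NAG-GS on Regularized Least Squares:\\ Acceleration and a Sharp Stepsize Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The semi-implicit method NAG-GS is accelerated on strongly convex quadratics, where its best rate is about $1-2/\sqrt\kappa$. We ask how much of this speed survives in its proximal version, Prox-NAG-GS, when an arbitrary convex regularizer is added. The available guarantee covers only parameters whose rate is no better than $1-1/\kappa$. We show that the best worst-case rate in the constant-parameter regime is
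\[
 1-\sqrt{2/\kappa}-\Theta(\kappa^{-5/6}).
\]
An explicit tuning has a global bound for every $\kappa>1$, and for $\kappa>25$ its rate is smaller than the rate $1-1/\sqrt\kappa$ of the optimal methods for general smooth losses. The constant $\sqrt2$ comes from a threshold at half the unregularized stability limit. Below it, no regularizer changes the rate to first order. Slightly above it, the method can cycle on a quadratic program. The upper bounds use explicit multipliers of infinite memory, and the lower bounds use finite-dimensional instances with the standard initialization.
\end{abstract}

\noindent\textbf{Keywords:} Composite optimization; semi-implicit methods; acceleration; worst-case analysis; Zames--Falb multipliers

\section{Introduction}

Elastic Net regression, Group Lasso with a ridge term, and strongly convex quadratic programming all have the form
\begin{equation}\label{eq:problem}
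 \min_{x\in\R^d}F(x):=f(x)+r(x),
\end{equation}
where $f$ is a quadratic whose Hessian has eigenvalues in $[\mu,L]$ and $r$ is convex. For a proximal method applied to such a problem, the only nonlinear operation is the proximal map of $r$. We write $\kappa=L/\mu$.

Wiykiynyuy, Ekuri and Leplat~\cite{WEL} recently proposed Prox-NAG-GS, a proximal version of NAG-GS~\cite{NAGGS}. Its distinctive feature is that the proximal map acts on one sequence while the gradient is taken at a running average of that sequence. In its constant-parameter regime, it has an averaging weight $a\in(0,1)$ and a curvature parameter $\hm>0$. Linear convergence is proved in~\cite{WEL} for $\hm\ge L$, and larger steps and acceleration are left open.

For general smooth losses, acceleration in this regime is impossible: when $r=0$ the method is a heavy-ball iteration~\cite{NAGGS}, and heavy ball does not accelerate~\cite{GTD}. However, the deterministic benchmarks of~\cite{WEL}, where the method needs less than half as many iterations as FISTA, all have quadratic losses. This suggests a different question. If the loss is quadratic, how much can the regularizer alone slow the method down?

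We show that it costs asymptotically a factor $2$ in the stepsize and a factor $\sqrt2$ in speed. Let $R$ be the worst-case linear rate, in distance, over all problems~\eqref{eq:problem}. We prove the following.
\begin{enumerate}
\item[(i)] If $a^2(L/\hm-1)\le2(1-a)$, then $R$ is at most the larger of $1/(1+a)$ and the unregularized rate. One explicit tuning has the global rate $1-2/(3+\sqrt{2\kappa-1})$.
\item[(ii)] Let $\hm=\mu$ and $a^2(\kappa-1)=2+\delta$, with $a$ and $\delta\ge0$ small. As long as $R<1$, we have $R=1-a+\Theta(\delta^{5/2})+O(a^2)$.
\item[(iii)] In the same setting, convergence is lost at $\delta=\Theta(a^{2/5})$, where the method cycles on a polytope. Without regularizer, it is stable until $a^2(\kappa-1)\approx4$.
\item[(iv)] The infimum of $R$ over all $(a,\hm)$ is $1-\sqrt{2/\kappa}-\Theta(\kappa^{-5/6})$.
\end{enumerate}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:upper} contains the upper bounds. Section~\ref{sec:lower} constructs the matching instances and determines the best tuning. Section~\ref{sec:conclusion} lists what remains open.

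\subsection{Related work}\label{sec:related}

\paragraph{Accelerated proximal methods.}
For general smooth strongly convex $f$, Prox-ITEM is minimax optimal in distance among span-based methods~\cite{UTDT}. Its asymptotic rate, shared by its stationary limit Prox-TMM, is $1-1/\sqrt\kappa$. We obtain a smaller rate by using that $f$ is quadratic. Ochs, Brox and Pock~\cite{OBP} state a rate of Polyak's type for a method that applies the proximal map to the heavy-ball iterate itself. That is a different iteration when $r\ne0$, and we do not use their result.

\paragraph{NAG-GS and heavy ball.}
The Gauss--Seidel discretization behind NAG-GS appears in Luo and Chen~\cite{LC}. Its heavy-ball form, its stability region on quadratics, and its best quadratic rate $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ are given in~\cite{NAGGS}. These spectral results require $r=0$. For $r\ne0$, the only guarantee we know is that of~\cite{WEL}.

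\paragraph{Multipliers and rotating trajectories.}
Our upper bounds use Zames--Falb multipliers~\cite{ZF}, which were applied to optimization algorithms in~\cite{LRP}. We need their noncausal, exponentially weighted form~\cite{Freeman,ZSC} and the continuation argument of~\cite{MR}. Limits on the phase of such multipliers are studied by duality in~\cite{ZCH}. Our lower bounds follow the planar cycles of~\cite{GTD} and the sums of spirals used for smooth problems in~\cite{PS,PT1,PT2}. The half-step phase shift, and the use of one more coordinate to start a spiral from rest, also appear in~\cite{PT2}. These frameworks are therefore not new. What is new is the construction of multipliers and spirals for Prox-NAG-GS whose bounds match.

\section{Composite problem and Prox-NAG-GS}\label{sec:setting}

\subsection{Problem class}

Fix $0<\mu<L$. The following assumption holds throughout.

\begin{assumption}[Quadratic composite setting]\label{ass}
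The function $f:\R^d\to\R$ is quadratic, with Hessian $A$ satisfying $\mu I\preceq A\preceq LI$. The function $r:\R^d\to\R\cup\{+\infty\}$ is closed, proper and convex.
\end{assumption}

We denote the minimizer of $F$ by $x^\star$. The symbols $\lesssim$, $\gtrsim$, $O$ and $\Theta$ hide absolute constants.

\subsection{The algorithm}

Put $\rho:=1-a$. In the constant-parameter regime of~\cite[Section~3.1]{WEL}, the method starts from $v_0=x_0$ and iterates
\begin{equation}\label{eq:alg}
\begin{aligned}
 x_{k+1}&=\rho x_k+av_k,\\
 v_{k+1}&=\prox_{\frac a{\hm}r}\Bigl(\rho v_k+ax_{k+1}-\frac a{\hm}\nabla f(x_{k+1})\Bigr).
\end{aligned}
\end{equation}
Its worst-case rate is
\[
 R=R(a,\hm):=\sup\ \limsup_{k\to\infty}\bigl(\norm{x_k-x^\star}+\norm{v_k-x^\star}\bigr)^{1/k},
\]
where the supremum is over all dimensions, all problems satisfying Assumption~\ref{ass}, and all $x_0$.

\subsection{The unregularized case}

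For $\lambda\in[\mu,L]$, define
\[
 c_\lambda:=a^2\Bigl(\frac\lambda{\hm}-1\Bigr),\qquad
 p_\lambda(z):=(z-\rho)^2+c_\lambda z=(z-1)(z-\rho^2)+\frac{a^2\lambda}{\hm}z .
\]
Let $\varrho_\lambda$ be the largest modulus of a root of $p_\lambda$. If $0\le c_\lambda\le4\rho$, then $\varrho_\lambda=\rho$. If $c_\lambda<0$, then $\varrho_\lambda$ is a root lying in $(\rho,1)$.

\begin{lemma}[Linear modes]\label{lem:linear}
We have $R\ge\varrho_\lambda\ge\rho$ for all $\lambda\in[\mu,L]$. If $R<1$, then $1-R\le a\mu/\hm$ and $a^2L/\hm<4$.
\end{lemma}

\begin{proof}
Take $r=0$, $f(x)=\lambda x^2/2$ and $x_0\ne0$. Then $(x_k)$ satisfies the recurrence with characteristic polynomial $p_\lambda$. Since $x_1=x_0$ and $p_\lambda(1)\ne0$, every root occurs in the solution, so $R\ge\varrho_\lambda$. The roots have product $\rho^2$, so $\varrho_\lambda\ge\rho$.

Let $R<1$. From $p_\mu(R)\ge0$ and $R-\rho^2\ge aR$ we get $(1-R)a\le a^2\mu/\hm$. From $p_L(-1)>0$ we get $a^2L/\hm<2(1+\rho^2)$.
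\end{proof}

In particular, $R>1-1/\kappa$ throughout the regime $\hm\ge L$ of~\cite{WEL}.

\section{Convergence analysis}\label{sec:upper}

We write the iteration as a linear filter coupled with a subdifferential. Convexity of $r$ then reduces a rate bound to a scalar inequality involving a multiplier. A first multiplier gives explicit bounds up to the threshold, and a second one describes what happens just beyond it.

\subsection{Error dynamics}

The iteration commutes with translations, and it is unchanged when a linear term is moved from $f$ to $r$. We may thus assume that $x^\star=0$, $\nabla f(x)=Ax$ and $r\ge r(0)=0$. Put
\[
 h:=\frac a{\hm}r,\qquad Q:=a^2\Bigl(\frac A{\hm}-I\Bigr),\qquad y_k:=\frac{x_k}a .
\]
Then~\eqref{eq:alg} is equivalent to $y_1=x_0/a$ and, for $k\ge1$,
\begin{equation}\label{eq:err}
 u_k:=\rho v_{k-1}-Qy_k-v_k\in\partial h(v_k),\qquad y_{k+1}=\rho y_k+v_k .
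\end{equation}

Fix a target rate $\theta=e^{-\tau}\in(\rho,1]$ and put $\sigma:=\rho/\theta$. Let $U_k=\theta^{-k}u_k$ and $V_k=\theta^{-k}v_k$ for $k\ge1$, and extend both by zero to $k\le0$. Eliminating $y_k$ gives
\begin{equation}\label{eq:loop}
 U+\mathcal HV=W,\qquad \theta^kU_k\in\partial h(\theta^kV_k)\quad(k\in\Z).
\end{equation}
Here $W_k=0$ for $k\le0$, and
\[
 (\mathcal HV)_k=V_k-\sigma V_{k-1}+\frac Q\theta\sum_{j\ge1}\sigma^{j-1}V_{k-j},
 \qquad
 W_k=\sigma x_0\mathbf 1_{k=1}-\frac{\sigma^{k-1}}{a\theta}Qx_0\quad(k\ge1).
\]
Norms and inner products of sequences are those of $\ell^2(\Z)$. By~\eqref{eq:err} and the Cauchy--Schwarz inequality, for $k\ge1$,
\begin{equation}\label{eq:xv}
 \norm{v_k}\le\theta^k\norm V,\qquad
 \norm{x_k}\le\theta^{k-1}\Bigl(\norm{x_0}+\frac{a\norm V}{\sqrt{1-\sigma^2}}\Bigr).
\end{equation}

On an eigenspace of $Q/\theta$ with eigenvalue $\gamma$, the operator $\mathcal H$ has Fourier symbol $H_\gamma(\omega)=1-\sigma e^{-i\omega}+\gamma/(e^{i\omega}-\sigma)$. We abbreviate
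\[
 C=\cos\frac\omega2,\qquad S=\sin\frac\omega2,\qquad D=1+\sigma^2-2\sigma\cos\omega=(1-\sigma)^2+4\sigma S^2 .
\]
The number $w=(1-\sigma)C+i(1+\sigma)S$ satisfies $|w|^2=D$ and $e^{i\omega/2}H_\gamma=w+\gamma/w$. Hence
\begin{equation}\label{eq:symbol}
 e^{i\omega/2}H_\gamma(\omega)=(1-\sigma)C\Bigl(1+\frac\gamma D\Bigr)+i(1+\sigma)S\Bigl(1-\frac\gamma D\Bigr).
\end{equation}

\subsection{Proximal inequalities}

For $n\ge0$, let $\xi_n=n+\frac12$, $\epsilon_n=\sqrt2\sin(\pi\xi_n/2)\in\{\pm1\}$ and $j_n=\frac12-\epsilon_n\xi_n\in\Z$. Note that $j_0=0$. Given a real summable sequence $(\chi_n)$, define
\begin{align}
 \chi(\omega)&=\sum_{n\ge0}\chi_n\cos(\xi_n\omega),\notag\\
 \varphi(\omega)&=\sum_{n\ge0}\epsilon_n\chi_n\sin(\xi_n\omega)
 =\frac{\chi(\frac\pi2-\omega)-\chi(\frac\pi2+\omega)}{\sqrt2},\label{eq:phi}\\
 M(\omega)&=\sum_{n\ge0}\chi_ne^{ij_n\omega}=e^{i\omega/2}\bigl(\chi(\omega)-i\varphi(\omega)\bigr).\notag
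\end{align}
We call $\chi$ \emph{admissible} for $\theta$ if
\[
 \chi_n\le0\quad(n\ge1),\qquad \sum_n|\chi_n|\theta^{-n}<\infty,\qquad \chi(i\tau)\ge|\varphi(i\tau)| .
\]

\begin{lemma}[Correlation inequality]\label{lem:corr}
Let $\chi$ be admissible and put $(\mathcal MV)_k=\sum_n\chi_nV_{k-j_n}$. If $U,V\in\ell^2$ satisfy the inclusion in~\eqref{eq:loop}, then $\ip U{\mathcal MV}\ge0$.
\end{lemma}

\begin{proof}
Both $h$ and its conjugate $h^*$ are nonnegative. Put
\[
 P=\sum_k\theta^{-2k}h(\theta^kV_k),\qquad P^*=\sum_k\theta^{-2k}h^*(\theta^kU_k).
\]
The inclusion gives $P+P^*=\ip UV<\infty$. The Fenchel--Young inequality gives
\[
 \sum_k\ip{U_k}{V_{k-j}}\le\theta^{-j}P+\theta^jP^*\qquad(j\in\Z),
\]
with equality for $j=0$. Since $\chi_n\le0$ for $n\ge1$, it follows that
\[
 \ip U{\mathcal MV}\ge M(-i\tau)P+M(i\tau)P^* .
\]
As $\varphi(i\tau)$ is purely imaginary, admissibility gives $M(\pm i\tau)\ge0$.
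\end{proof}

\subsection{A frequency inequality}

Put $\alpha=(1-\sigma)C\chi$ and $\beta=(1+\sigma)S\varphi$. By~\eqref{eq:symbol},
\begin{equation}\label{eq:Psi}
 \Psi_\gamma:=\operatorname{Re}(MH_\gamma)=\alpha\Bigl(1+\frac\gamma D\Bigr)+\beta\Bigl(1-\frac\gamma D\Bigr).
\end{equation}
This function is even in $\omega$ and affine in $\gamma$.

\begin{proposition}[Rate criterion]\label{prop:crit}
Let $\chi$ be admissible for $\theta$, and let $[\gamma_-,\gamma_+]$ contain $0$, $c_\mu/\theta$ and $c_L/\theta$. If $\Psi_{\gamma_\pm}\ge m>0$ on $[0,\pi]$, then
\[
 \norm V\le G\norm W,\qquad G:=m^{-1}\max_{\omega\in\R}|M(\omega)| .
\]
In particular, $R\le\theta$.
\end{proposition}

\begin{proof}
For $t\in[0,1]$, let $\mathcal H_t$ be $\mathcal H$ with $Q$ replaced by $tQ$. We consider sequences supported on $k\ge1$. For any input $W$, the system~\eqref{eq:loop} with $\mathcal H_t$ has a unique solution, computed by successive proximal steps, and $V_k$ depends only on $W_1,\dots,W_k$. Call $t$ \emph{good} if $W\in\ell^2$ always implies $V\in\ell^2$. For such $t$, Parseval's identity and Lemma~\ref{lem:corr} give
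\[
 m\norm V^2\le\ip{\mathcal H_tV}{\mathcal MV}\le\ip W{\mathcal MV},
\]
so $\norm V\le G\norm W$.

The value $t=0$ is good. Indeed, $\prox_h$ is nonexpansive and fixes $0$, so $\norm{V_k}\le\sigma\norm{V_{k-1}}+\norm{W_k}$. Now let $t$ be good and let $V$ solve the system for $t'$. Then $V$ solves the system for $t$ with input $W+(\mathcal H_t-\mathcal H_{t'})V$. Truncate this input after time $n$. With $\norm\cdot_n$ denoting the norm over $1\le k\le n$, we obtain
\[
 \norm V_n\le G\norm W+G|t-t'|\frac{\norm Q}{\theta-\rho}\norm V_n .
\]
Thus every $t'$ within a fixed distance of $t$ is good, and finitely many steps reach $t=1$. The bound on $R$ follows from~\eqref{eq:xv}.
\end{proof}

\subsection{Why the simplest multiplier fails}

The choice $M=1$ uses only the inequality $\ip{u_k}{v_k}\ge0$. Take $\theta=1$, fix $\gamma>0$ and let $\omega=a^{1/4}$. Then $\Psi_\gamma(\omega)\to-\gamma/2$ as $a\to0$. So this choice cannot certify steps with $c_L$ of order one, which acceleration requires.

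The reason is visible in~\eqref{eq:Psi}. The term $\alpha$ has the small factor $1-\sigma$, so $\varphi$ must almost vanish on the whole band where $D<\gamma$. By~\eqref{eq:phi}, $\varphi$ vanishes on $[0,\pi/2]$ if $\chi$ is symmetric about $\pi/2$ on $[0,\pi]$. Since $D(\pi/2)\approx2$, this suggests the threshold $c_L\approx2$. The two multipliers below are smoothed versions of $|\sin\omega|$ and $|\sin\omega|^{3/2}$.

\subsection{Up to the threshold: an explicit multiplier}

\begin{lemma}[First multiplier]\label{lem:first}
Let $q=1-a^2/2$. The function $\chi(\omega)=C\sqrt{1-q\cos\omega}$ is admissible for every $\theta\in[1/(1+a),1]$, and
\[
 \varphi(\omega)=\sin\frac{\omega-\psi}2,\qquad \psi:=\arcsin(q\sin\omega).
\]
\end{lemma}

\begin{proof}
The nonconstant Taylor coefficients of $\sqrt{1-x}$ are negative, and the powers of $\cos\omega$ have nonnegative Fourier coefficients. Hence $\sqrt{1-q\cos\omega}=g_0+2\sum_{j\ge1}g_j\cos j\omega$ with $g_j\le0$ for $j\ge1$. This gives $\chi_n=g_n+g_{n+1}\le0$ for $n\ge1$. The formula for $\varphi$ follows from~\eqref{eq:phi} and $\sqrt{1\pm\sin\psi}=\cos\frac\psi2\pm\sin\frac\psi2$.

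Since $\cosh\tau\le1+a^2/(2+2a)$, we have $1-q\cosh\tau\ge a^3/4$. These functions are therefore analytic on a strip wider than $|\operatorname{Im}\omega|\le\tau$, which gives the required summability. Define $\tau'\ge0$ by $\sinh\tau'=q\sinh\tau$. Then
\[
 |\varphi(i\tau)|=\sinh\frac{\tau-\tau'}2=\frac{(1-q)\sinh\tau}{2\cosh\frac{\tau+\tau'}2}
 \le\frac{a^2}2\sinh\frac\tau2\le\frac{a^{3/2}}2\cosh\frac\tau2\le\chi(i\tau).\qedhere
\]
\end{proof}

\begin{theorem}[Accelerated linear convergence]\label{thm:explicit}
Assume that $c_L\le2(1-a)$. Let $\theta\in[1/(1+a),1)$ with $\theta>\varrho_\mu$, and put $\varepsilon=\min\{1,p_\mu(\theta)/(\theta-\rho)^2\}>0$. Then, for every $k\ge1$,
\begin{equation}\label{eq:explicit}
 \max\{\norm{x_k-x^\star},\norm{v_k-x^\star}\}\le\frac{43}{\varepsilon a^5}\,\theta^{k-1}\norm{x_0-x^\star}.
\end{equation}
Consequently,
\[
 \varrho_\mu\le R\le\max\Bigl\{\varrho_\mu,\frac1{1+a}\Bigr\}<1 .
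\]
In particular, for $\hm=\mu$ and $a=2/(1+\sqrt{2\kappa-1})$, the bound~\eqref{eq:explicit} holds with
\[
 \varepsilon=1,\qquad \theta=1-\frac2{3+\sqrt{2\kappa-1}} .
\]
\end{theorem}

\begin{proof}
We apply Proposition~\ref{prop:crit} with the multiplier of Lemma~\ref{lem:first} and with
\[
 \gamma_+=2\sigma,\qquad \gamma_-=\min\{c_\mu,0\}/\theta=-(1-\varepsilon)(1-\sigma)^2 .
\]
We have $1-\sigma\ge a^2$. On $[0,\pi]$ we have $0\le\psi\le\min\{\omega,\pi-\omega\}$, so $\alpha,\beta\ge0$.

First let $\omega\le\pi/2$. Then
\[
 (1-q)\sin\omega=\sin\omega-\sin\psi=2\varphi\cos\frac{\omega+\psi}2\ge2\varphi\cos\omega,
\]
so $\beta\cos\omega\le a^2S^2C$. On the other hand, $\alpha\ge\sqrt2a^2C^2S\ge a^2S^2C$. Since $D-2\sigma\ge-2\sigma\cos\omega$, we get
\[
 \Psi_{\gamma_+}\ge\alpha+\frac{2\sigma}D(\alpha-\beta\cos\omega)\ge\alpha\ge\frac{a^3}{2\sqrt2}.
\]
For $\pi/2\le\omega\le2\pi/3$, we have $D\ge2\sigma$, so $\Psi_{\gamma_+}\ge\alpha\ge a^2/4$. For $\omega\ge2\pi/3$, we have $D\ge3\sigma$ and $\varphi\ge1/2$, so $\Psi_{\gamma_+}\ge\beta/3\ge\sqrt3/12$.

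In all three ranges, both $\Psi_{\gamma_+}$ and $\alpha+\beta$ are at least $a^3/7$. Since $D\ge(1-\sigma)^2$, we also have $\Psi_{\gamma_-}\ge\varepsilon(\alpha+\beta)$. We may therefore take $m=\varepsilon a^3/7$.

Finally, $|M|\le2$, $\norm Q/\theta\le2$ and $\sqrt{1-\sigma^2}\ge a$. Hence $\norm W\le3a^{-2}\norm{x_0}$ and $\norm V\le42\varepsilon^{-1}a^{-5}\norm{x_0}$. Now~\eqref{eq:xv} gives~\eqref{eq:explicit}, and Lemma~\ref{lem:linear} gives the lower bound on $R$. The last tuning satisfies $c_\mu=0$ and $c_L=2(1-a)$, and the stated $\theta$ equals $1/(1+a)$.
\end{proof}

\begin{remark}[Comparison with known rates]
The last rate in Theorem~\ref{thm:explicit} is smaller than $1-1/\sqrt\kappa$ exactly when $\kappa>25$. The prefactor is of order $\kappa^{5/2}$, so the gain over the bound for Prox-ITEM concerns high accuracy. When $\varrho_\mu\ge1/(1+a)$, the theorem gives the exact value $R=\varrho_\mu$: the worst regularizer is then $r=0$.
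\end{remark}

\begin{remark}[Objective values]
In the normalization above, $F(v_k)-F(x^\star)\le\frac L2\norm{v_k}^2+\frac{\hm}a\ip{u_k}{v_k}$. By~\eqref{eq:err}, the objective gap at the last iterate decays with rate $\theta^2$.
\end{remark}

\subsection{Beyond the threshold: a second multiplier}

We use Cauchy's integral~\cite[Eq.~5.12.5]{DLMF}: for $\operatorname{Re}p>-1$,
\begin{equation}\label{eq:cauchy}
 J(p,\xi):=\int_0^{\pi/2}\cos^p\omega\,\cos(\xi\omega)\,d\omega
 =\frac{\pi\,\Gamma(p+1)}{2^{p+1}\,\Gamma(1+\frac{p+\xi}2)\,\Gamma(1+\frac{p-\xi}2)} .
\end{equation}

\begin{lemma}[Second multiplier]\label{lem:second}
Let $\chi^\circ(\omega)=|\sin\omega|^{3/2}$ on $[-\pi,\pi]$, extended by $\chi^\circ(\omega+2\pi)=-\chi^\circ(\omega)$. Its coefficients are summable, $\chi^\circ_n\le0$ for $n\ge1$, and $\sum_n\chi_n^\circ=0$. The associated function $\varphi^\circ$ vanishes on $[-\pi/2,\pi/2]$ and equals $\sqrt2|\cos\omega|^{3/2}$ on $[\pi/2,3\pi/2]$.
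\end{lemma}

\begin{proof}
The function $\chi^\circ$ is even and continuously differentiable, so its series converges absolutely. The coefficients sum to $\chi^\circ(0)=0$. They are
\[
 \chi_n^\circ=\frac2\pi\int_0^\pi\sin^{3/2}\omega\,\cos(\xi_n\omega)\,d\omega
 =\frac4\pi\cos\frac{\pi\xi_n}2\,J\Bigl(\frac32,\xi_n\Bigr).
\]
By~\eqref{eq:cauchy}, this has the sign of $\cos(\pi\xi_n/2)/\Gamma(\frac{3-n}2)$. It is negative for $n=1$ and zero for odd $n\ge3$. For $n=2l\ge2$, the two factors have signs $(-1)^l$ and $(-1)^{l-1}$. The values of $\varphi^\circ$ follow from~\eqref{eq:phi}.
\end{proof}

\begin{theorem}[Rate beyond the threshold]\label{thm:beyond}
There are absolute constants $K,a_0>0$ with the following property. Let $\hm\le\mu$, $a\le a_0$ and $\delta=(c_L-2)_+$. If
\[
 \theta:=1-a+K(a^2+\delta^{5/2})\le1,
\]
then $R\le\theta$.
\end{theorem}

\begin{proof}
We choose a large constant $K_0$, then a large $K\ge1$, and then a small $a_0$. Let $s=2a$, so that $\tau\le s$, and let $Z$ be a standard normal variable. Set
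\[
 \chi(\omega)=\mathbb E\chi^\circ(\omega+sZ)+K_0a^2C,
 \qquad\text{so that}\qquad
 \varphi(\omega)=\mathbb E\varphi^\circ(\omega+sZ)+K_0a^2S .
\]
The coefficients are $\chi_n=\chi_n^\circ e^{-s^2\xi_n^2/2}+K_0a^2\mathbf 1_{n=0}$. We repeatedly use $\mathbb P(|sZ|\ge\pi/4)=O(a^2)$.

We first check admissibility. Since $e^{-s^2\xi^2/2}\cosh(\tau\xi)\le1$, Lemma~\ref{lem:second} gives $\chi(i\tau)\ge K_0a^2\cosh\frac\tau2-O(a^2)$. Shifting the argument of the density of $sZ$ by $i\tau$ multiplies its modulus by at most $e^{1/2}$. As $\varphi^\circ$ vanishes on $[-\pi/2,\pi/2]$, this gives $|\varphi(i\tau)|\le K_0a^2\sinh\frac\tau2+O(a^2)$. The two error terms do not depend on $K_0$, so $\chi$ is admissible for large $K_0$.

After enlarging and fixing $K_0$, we also have
\begin{align}
 \chi(\omega)&\gtrsim\omega^{3/2}+a^2 &&(0\le\omega\le3\pi/4),\label{eq:b1}\\
 |\varphi(\omega)|&\lesssim a^2\omega &&(0\le\omega\le\pi/4),\label{eq:b2}\\
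 0\le\varphi(\tfrac\pi2+t)&\lesssim\mathbb E(t+sZ)_+^{3/2}+a^2 &&(|t|\le\pi/4),\label{eq:b3}\\
 \varphi(\omega)&\gtrsim1 &&(3\pi/4\le\omega\le\pi).\label{eq:b4}
\end{align}
For the three lower bounds, the integrand is nonnegative on the event $|sZ|<\pi/4$, and the term in $K_0$ absorbs the complementary event. The event $0\le Z\le1$ supplies the main terms in~\eqref{eq:b1} and~\eqref{eq:b4}. For~\eqref{eq:b2}, note that $\varphi(0)=0$ and that $(\varphi^\circ)'$ is bounded and vanishes on $[-\pi/2,\pi/2]$. The upper bound in~\eqref{eq:b3} follows from the formula for $\varphi^\circ$.

Put $\eta=1-\sigma$. Then $K(a^2+\delta^{5/2})\le\eta\le a$, so $\delta$ is small. Let $0\le\gamma\le(2+\delta)/\theta\le3$. We show that
\[
 D\Psi_\gamma=(D+\gamma)\alpha+(D-\gamma)\beta>0\qquad\text{on }[0,\pi].
\]
On $[0,\pi/4]$, the bounds~\eqref{eq:b1} and~\eqref{eq:b2} give $\alpha>|\beta|$ for large $K$. On $[3\pi/4,\pi]$, we have $D-\gamma\gtrsim1$, $\beta\gtrsim1$ and $|\alpha|\lesssim a$.

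It remains to treat $\omega=\pi/2+t$ with $|t|\le\pi/4$. Here $(D+\gamma)\alpha\gtrsim\eta$ and $\beta\ge0$, so we may assume that $\gamma>D$. We have
\[
 \gamma-D\le\delta'-2\sigma\sin t,\qquad \delta':=\frac{2+\delta}\theta-1-\sigma^2=\delta+O(a).
\]
Thus $t\le\delta'$ and $\gamma-D\le\delta'+2|t|$. On the event $t+sZ>0$, we then have $|t|\le\delta'+s|Z|$. By~\eqref{eq:b3},
\[
 (\gamma-D)\beta\lesssim\mathbb E(\delta'+s|Z|)^{5/2}+a^2\lesssim\delta^{5/2}+a^2\le\eta/K .
\]
For large $K$, this proves positivity. Compactness gives a uniform bound $m>0$, and Proposition~\ref{prop:crit} applies because $c_\mu\ge0$.
\end{proof}

\section{Worst-case instances}\label{sec:lower}

We now show that the threshold $2$ and the exponent $5/2$ cannot be improved. We first give a condition under which a sum of planar spirals is a trajectory of Prox-NAG-GS. We then construct frequencies and amplitudes that satisfy it.

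\subsection{From spirals to composite problems}

\begin{lemma}[Realization]\label{lem:real}
Assume that $c_L>2$, and let $\theta\in(\rho,1]$ and $N\in\mathbb N$. For $l=1,\dots,n$, let $\omega_l\in\frac{2\pi}N\Z\cap(0,\pi)$, $\lambda_l\in[\mu,L]$ and $b_l>0$. Let $X_l+iY_l$ be the value of~\eqref{eq:symbol} at $\omega=\omega_l$ and $\gamma=c_{\lambda_l}/\theta$. Suppose that
\[
 e_j:=-\sum_lb_l^2\Bigl[X_l\cos\bigl((j+\tfrac12)\omega_l\bigr)+Y_l\sin\bigl((j+\tfrac12)\omega_l\bigr)\Bigr]
\]
satisfies $e_j\le e_0$ for all $j\in\Z$. Then there are a problem in $\R^{2n+1}$ and a starting point $v_0=x_0$ such that $\norm{v_k-x^\star}=\theta^k\norm b$ for all $k\ge2$. If $\theta=1$, then $r$ is the indicator of a polytope and $(v_k)_{k\ge2}$ is periodic and nonconstant.
\end{lemma}

\begin{proof}
Identify $\R^{2n}$ with $\mathbb C^n$, and let the Hessian act as $\lambda_l$ on coordinate $l$. Put $z_l=\theta e^{i\omega_l}$ and
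\[
 v_k=(b_lz_l^k)_l,\qquad y_k=\Bigl(\frac{b_lz_l^k}{z_l-\rho}\Bigr)_l,\qquad
 u_k=\bigl(-e^{-i\omega_l/2}(X_l+iY_l)\,b_lz_l^k\bigr)_l .
\]
These sequences satisfy the two linear relations in~\eqref{eq:err}, and $\ip{u_k}{v_j}=\theta^{k+j}e_{j-k}$. The sequence $(e_j)$ has mean zero over a period, so $e_0\ge0$. Set $h_k=\frac12e_0\theta^{2k}$ if $\theta<1$, and $h_k=0$ if $\theta=1$. Using $2\theta^{k+j}\le\theta^{2k}+\theta^{2j}$, we obtain in both cases
\begin{equation}\label{eq:interp}
 h_k+\ip{u_k}{v_j-v_k}\le h_j,\qquad h_k-\ip{u_k}{v_k}\le0 .
\end{equation}

To meet the initialization, we add one real coordinate with curvature $L$. For $T>0$, put
\[
 \bar y_1=\Bigl(y_1,-\frac T{2\rho}\Bigr),\qquad \bar v_0=\bar x_0=a\bar y_1,\qquad \bar v_1=(v_1,T).
\]
For $k\ge2$, put $\bar v_k=(v_k,0)$ and $\bar y_k=(y_k,\rho^{k-2}T/2)$. Then $\bar y_{k+1}=\rho\bar y_k+\bar v_k$ for $k\ge1$. The residuals $\bar u_k=\rho\bar v_{k-1}-Q\bar y_k-\bar v_k$ are
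\[
 \bar u_1=(u_1',\,pT),\qquad
 \bar u_2=\bigl(u_2,\,(\rho-\tfrac{c_L}2)T\bigr),\qquad
 \bar u_k=\bigl(u_k,\,-\tfrac{c_L}2\rho^{k-2}T\bigr)\quad(k\ge3).
\]
Here $u_1'$ does not depend on $T$, and $p=c_L/(2\rho)-1-a/2>0$.

Consider the affine functions $\ell_k(v)=h_k+\ip{\bar u_k}{v-\bar v_k}$ for $k\ge1$. We claim that, for large $T$, each of them satisfies
\begin{equation}\label{eq:minor}
 \ell(0)\le0,\qquad \ell(\bar v_j)\le h_j\quad(j\ge1).
\end{equation}
For $k\ge2$, this follows from~\eqref{eq:interp}, because the last coordinate of $\bar u_k$ is negative. For $k=1$, the values at $0$ and at $\bar v_j$, $j\ge2$, equal $-pT^2$ plus a term bounded uniformly in $j$ and $T$. This proves the claim.

Let $h$ be the supremum of all affine functions satisfying~\eqref{eq:minor}. It is closed and convex, $h\ge h(0)=0$, $h(\bar v_k)=h_k$, and $\bar u_k\in\partial h(\bar v_k)$. Take $r=(\hm/a)h$ and $f(x)=\frac12\ip{Ax}x$. Then $x^\star=0$, and the barred sequences satisfy~\eqref{eq:err}. If $\theta=1$, then $h$ is the indicator of the convex hull of $0$ and the finitely many points $\bar v_k$, $k\ge1$.
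\end{proof}

\begin{remark}[A cycle on a tetrahedron]
Take $\theta=1$, $n=1$, $\omega_1=2\pi/3$ and $\lambda_1=L$. The condition of the lemma becomes $-Y_1\ge\sqrt3X_1$, that is, $\rho c_L\ge1+\rho+\rho^2$. The best unregularized tuning is $\hm=\mu$ and $a=2/(1+\sqrt\kappa)$. It has $c_L=4\rho$ and satisfies the condition for $\kappa\ge58$. With this tuning, the method has a cycle of period three when minimizing $\frac L2\norm x^2$ over a tetrahedron.
\end{remark}

\subsection{A band-limited sequence}

When $\sigma$ is close to one and $c_L$ is slightly larger than $2$, the numbers $X_l$ are small. The sign of $Y_l$ can be chosen through $\lambda_l$, but only for frequencies up to slightly more than $\pi/2$. We therefore need a sine sum with frequencies in this band and a strict maximum at $j=0$.

For $\zeta=2m+\frac12$ with $m\in\Z$, put
\begin{equation}\label{eq:k}
 k_\zeta(t)=\cos\zeta t-\sin\zeta t=\sqrt2\,(-1)^m\sin\bigl(\zeta(\tfrac\pi2-t)\bigr).
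\end{equation}
As $m$ varies, $|\zeta|$ takes each of the values $\frac12,\frac32,\frac52,\dots$ exactly once.

\begin{lemma}[A singular integral]\label{lem:sing}
Let
\[
 B(\zeta)=\int_0^{\pi/2}\bigl(k_\zeta(t)-1+\zeta\sin t\bigr)\frac{\cos t}{\sin^{5/2}t}\,dt-\frac23+2\zeta+\int_0^{\pi/2}k_\zeta(t)\,dt .
\]
Then $B(\frac12)>0.8$, and $B(\zeta)<0.1$ for every other $\zeta\in\frac12+2\Z$.
\end{lemma}

\begin{proof}
For $\operatorname{Re}p>0$, identity~\eqref{eq:k} and an integration by parts give
\[
 \int_0^{\pi/2}\bigl(k_\zeta(t)-1+\zeta\sin t\bigr)\cos t\,\sin^{p-1}t\,dt+\frac1p-\frac\zeta{p+1}
 =\sqrt2\,(-1)^m\frac\zeta p\,J(p,\zeta).
\]
Since $|k_\zeta(t)-1+\zeta\sin t|\lesssim\zeta^2t^2$, the left side is meromorphic for $\operatorname{Re}p>-2$. Continue the right side by~\eqref{eq:cauchy} and put $p=-3/2$. By the reflection formula, the first three terms of $B(\zeta)$ sum to
\[
 \frac{8\sqrt\pi}3\,\zeta\,\frac{\Gamma(\frac12-m)}{\Gamma(-m)} .
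\]
This is zero for $m\ge0$, equals $-2\pi$ for $m=-1$, and is smaller for $m<-1$. The last term of $B(\zeta)$ equals $(\sqrt2(-1)^m-1)/\zeta$. It exceeds $0.8$ for $m=0$, is less than $0.1$ for $m>0$, and is less than $2$ for $m<0$.
\end{proof}

\begin{lemma}[Strict maximum]\label{lem:band}
For every sufficiently small $\delta>0$, there are $N\in\mathbb N$, finitely many frequencies $\omega_l\in\frac{2\pi}N\Z\cap[\frac\delta2,\frac\pi2+2\delta]$, and nonzero real weights $\nu_l$ with $\sum_l|\nu_l|\lesssim1$, such that
\[
 E(j):=\sum_l\nu_l\sin\bigl((j+\tfrac12)\omega_l\bigr)
\]
satisfies $E(0)-E(j)\gtrsim\delta^{3/2}$ for all $j\notin N\Z$.
\end{lemma}

\begin{proof}
We first truncate the integrals of Lemma~\ref{lem:sing}. Put
\[
 G_0(\zeta)=\delta^{3/2}\biggl[\int_\delta^{\frac\pi2-\delta}k_\zeta(t)\Bigl(1+\frac{\cos t}{\sin^{5/2}t}\Bigr)dt
 -\frac2{3\sin^{3/2}\delta}+\frac{2\sin\zeta\delta}{\delta\sin^{1/2}\delta}\biggr].
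\]
There is an absolute constant $K_1$ such that
\[
 |G_0(\zeta)|\le K_1,\qquad |G_0(\zeta)-\delta^{3/2}B(\zeta)|\le K_1\delta^2\zeta^2 .
\]
The first bound holds term by term. For the second, split the first integral in $B$ at $\delta$. The part over $[0,\delta]$ is $O(\zeta^2\delta^{1/2})$. On $[\delta,\pi/2]$, integrate the terms $-1+\zeta\sin t$ exactly, and then use $|\sin\zeta\delta-\zeta\delta|\le\zeta^2\delta^2$. The other omitted pieces are $O(\delta)$.

Let $\sinc x=(\sin x)/x$. We have $1-\sinc x\ge\frac17\min\{x^2,1\}$. Therefore
\[
 G(\zeta):=G_0(\zeta)-7K_1(1-\sinc\zeta\delta)
\]
satisfies $G(\zeta)\le0.1\,\delta^{3/2}$ for $\zeta\ne\frac12$, while $G(\frac12)\ge0.8\,\delta^{3/2}-O(\delta^2)$. The identities
\[
 1=k_\zeta(0),\qquad \sin\zeta\delta=\frac{k_\zeta(-\delta)-k_\zeta(\delta)}2,\qquad
 \sinc\zeta\delta=\frac1{2\delta}\int_{-\delta}^\delta k_\zeta(t)\,dt
\]
show that $G(\zeta)$ is the integral of $k_\zeta$ against a signed measure on $[-\delta,\frac\pi2-\delta]$. This measure does not depend on $\zeta$ and has total variation $O(1)$. Adding a mass $O(1)$ at $t=0$ adds a constant to $G$. We may thus assume that $G\ge0$ and $G(\frac12)-G(\zeta)\gtrsim\delta^{3/2}$ for $\zeta\ne\frac12$.

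Let $\nu$ be the image of this measure under $\omega=\frac\pi2-t$, and put $E^\circ(j)=\int\sin((j+\frac12)\omega)\,d\nu$. By~\eqref{eq:k}, we have $|E^\circ(j)|=G(\zeta)/\sqrt2$ when $|\zeta|=|j+\frac12|$, and $E^\circ(0)=-E^\circ(-1)=G(\frac12)/\sqrt2$. Hence
\begin{equation}\label{eq:gap}
 E^\circ(0)-E^\circ(j)\gtrsim\delta^{3/2}\qquad(j\ne0).
\end{equation}

It remains to discretize $\nu$, which is supported on $[\delta,\frac\pi2+\delta]$. Move its mass to neighboring points of the grid $\frac{2\pi}N\Z$, with the weights of linear interpolation. This defines the pairs $(\omega_l,\nu_l)$ and does not increase the total variation. By Poisson summation, the piecewise linear interpolant of $e^{i\xi\omega}$ on this grid is
\[
 \sum_{n\in\Z}\sinc^2\Bigl(\frac{\pi(\xi+nN)}N\Bigr)e^{i(\xi+nN)\omega}.
\]
Setting $\omega=0$ shows that the coefficients sum to one. Thus $E(j)$ is a convex combination of the values $E^\circ(j+nN)$. For $j\notin N\Z$, each of these values obeys~\eqref{eq:gap}. Since $E(0)\to E^\circ(0)$ as $N\to\infty$, any large $N$ works.
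\end{proof}

\subsection{Slow convergence and cycles}

\begin{theorem}[Matching lower bound]\label{thm:lower}
There is an absolute constant $\varepsilon_1>0$ with the following property. Let $a\le\frac12$, $\Delta:=\min\{c_L-2,1\}>0$ and $c_\mu\le\varepsilon_1\Delta^2$. Then
\[
 R\ge\min\{1,\ 1-a+\varepsilon_1\Delta^{5/2}\}.
\]
If $\varepsilon_1\Delta^{5/2}\ge a$, then Prox-NAG-GS has a nonconvergent, eventually periodic $v$-sequence on a quadratic program over a polytope.
\end{theorem}

\begin{proof}
Let $\theta$ be the stated minimum. Then $\theta,\sigma\ge\frac12$ and $\eta:=1-\sigma\le2\varepsilon_1\Delta^{5/2}$. Apply Lemma~\ref{lem:band} with $\delta=\delta_0\Delta$, where $\delta_0\le\frac18$ is a small absolute constant. At the frequencies $\omega_l$ we have
\[
 \delta^2/10\le D\le2+4\delta .
\]
If $\nu_l>0$, take $\lambda_l=L$. Then $\gamma=c_{\lambda_l}/\theta\ge2+8\delta$, so $Y_l<0$. If $\nu_l<0$, take $\lambda_l=\max\{\mu,\hm\}$, which lies in $[\mu,L]$ because $c_L>0$. Then $0\le\gamma\le\delta^2/20$ for small $\varepsilon_1$, so $Y_l>0$.

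In both cases,~\eqref{eq:symbol} gives
\[
 \Bigl|\frac{X_l}{Y_l}\Bigr|\le\frac\eta S\cdot\frac{D+\gamma}{|D-\gamma|}\lesssim\frac\eta\delta .
\]
Indeed, if $\nu_l<0$ or $\omega_l\le\pi/3$, the second fraction is at most $3$ and $S\gtrsim\delta$. Otherwise, $S\ge\frac12$ and the second fraction is $O(1/\delta)$.

Choose $b_l^2=-\nu_l/Y_l>0$. Then $e_j=E(j)+O(\eta/\delta)$, uniformly in $j$. Since $\eta/\delta\le2\varepsilon_1\delta_0^{-5/2}\delta^{3/2}$, Lemma~\ref{lem:band} gives $e_j<e_0$ for $j\notin N\Z$ when $\varepsilon_1$ is small. For $j\in N\Z$, we have $e_j=e_0$. Lemma~\ref{lem:real} now gives both assertions.
\end{proof}

\begin{remark}[The stability limit]
Let $\hm=\mu$, so that $c_\mu=0$ and $c_L=a^2(\kappa-1)$. Theorems~\ref{thm:beyond} and~\ref{thm:lower} then give statements (ii) and (iii) of the introduction. Precisely, there is an absolute constant $K_2$ such that, for all small $a$, we have $R<1$ if $c_L\le2+a^{2/5}/K_2$, while a cycle exists if $c_L\ge2+K_2a^{2/5}$.
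\end{remark}

\subsection{The best constant parameters}

\begin{theorem}[Optimal rate]\label{thm:opt}
There are absolute constants $0<K_-\le K_+$ such that, for all sufficiently large $\kappa$,
\[
 1-\sqrt{\frac2\kappa}-\frac{K_+}{\kappa^{5/6}}
 \ \le\ \inf_{0<a<1,\ \hm>0}R(a,\hm)\ \le\
 1-\sqrt{\frac2\kappa}-\frac{K_-}{\kappa^{5/6}} .
\]
\end{theorem}

\begin{proof}
For the upper bound, take $\hm=\mu$ and $a^2(\kappa-1)=2+\delta$ with $\delta=t\kappa^{-1/3}$ and $0<t\le1$. Then $a\ge\sqrt{2/\kappa}\,(1+\delta/5)$. For large $\kappa$, Theorem~\ref{thm:beyond} gives
\[
 R\le1-\sqrt{2/\kappa}-\bigl(\tfrac{\sqrt2}5t-Kt^{5/2}\bigr)\kappa^{-5/6}+O(1/\kappa).
\]
A small fixed $t$ proves the claim.

For the lower bound, consider any parameters with $g:=1-R\ge\sqrt{2/\kappa}$. Put $e=R-\rho\ge0$, so that $a=g+e$, and let $\delta=(c_L-2)_+$. Lemma~\ref{lem:linear} gives
\[
 ga\le\frac{a^2\mu}{\hm}=\frac{c_L+a^2}\kappa<\frac4\kappa .
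\]
It follows that $a^2\le8/\kappa$, $\delta<2$, $c_\mu<4/\kappa$, and
\[
 g^2\le\frac2\kappa+\frac8{\kappa^2}+\Bigl(\frac\delta\kappa-ge\Bigr).
\]
If $\delta\le\kappa^{-1/3}$, the bracket is at most $\kappa^{-4/3}$. Otherwise, Theorem~\ref{thm:lower} applies for large $\kappa$. Since $R<1$, it gives $e\gtrsim\delta^{5/2}$, and so $ge\gtrsim\kappa^{-1/2}\delta^{5/2}$. The bracket is then negative unless $\delta\lesssim\kappa^{-1/3}$. In every case $g^2\le2/\kappa+O(\kappa^{-4/3})$, which gives $g\le\sqrt{2/\kappa}+O(\kappa^{-5/6})$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Prox-NAG-GS, without any modification, is accelerated for a strongly convex quadratic loss and any convex regularizer. In terms of the effective stepsize $a^2/\hm$, the regularizer is harmless to first order up to about $2/L$ and can destroy convergence just beyond, although the unregularized method is stable up to about $4/L$. The best worst-case rate is $1-\sqrt{2/\kappa}-\Theta(\kappa^{-5/6})$. The tuning $\hm=\mu$, $a=2/(1+\sqrt{2\kappa-1})$ attains its leading term.

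Our lower bounds concern this method in its constant-parameter regime, and we do not claim that it is optimal among all methods for~\eqref{eq:problem}. They also use specially constructed regularizers, so the $\ell_1$ and Group Lasso penalties may allow larger steps. The constant in front of $\kappa^{-5/6}$, the best prefactor in Theorem~\ref{thm:explicit}, and the case of time-varying damping remain open.

\end{document}
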